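# A Finite Critical Width for Constrained Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic scaling laws model a learner of limited size as a *constrained predictor*, which averages the predicted probabilities of width-$n$ networks under a posterior. When the data come from an infinitely wide two-layer network of norm $B$, the existing analysis charges order $B^2/n$ for this constraint. We ask whether there is a finite width at which the charge vanishes. For inputs in the unit ball, there is. Every such data generating process is exactly a mixture of threshold networks of width $O(B^2\ln^2B)$, in every dimension, and width $\Omega(B^2)$ is necessary. One fixed width is therefore Bayes-optimal for every prior and sample size. For Gaussian inputs, the worst-case charge is $\exp(-\tilde\Theta(n/B^2))$. If the hypotheses have no biases, it can decay only polynomially.

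**Keywords:** Information Theory · Neural Scaling Laws · Ensembles

## 1 Introduction

Scaling laws tell a designer how to divide compute between model size and data (Kaplan et al., 2020; Hoffmann et al., 2022). They presume that a model of any fixed size leaves an error which only a larger model can remove.

Jeon and Van Roy (2024) formalize this premise. Labels come from an infinitely wide network $F$. The learner forms a posterior over a width-$n$ network $\tilde F$ coupled to $F$, and averages the probabilities that $\tilde F$ predicts. For $\tilde F$ obtained by sampling neurons of $F$, they bound the misspecification error by a multiple of $1/n$. The width that minimizes their overall bound grows as the square root of the budget, up to logarithms.

This definition constrains each hypothesis but leaves the average unconstrained. We therefore ask: **how wide must the hypotheses be before the constraint costs nothing?** If logits were averaged, one neuron would suffice by linearity. For probabilities, one might expect no finite width to suffice. Any procedure that only looks at $n$ independently sampled neurons has a mean output that is polynomial in their distribution, and the sigmoid of $F$ is not. We show that a finite width nevertheless suffices, and that it does not depend on the dimension.

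The rate $1/n$ goes back to the sampling argument of Maurey and Barron (Barron, 1993). For single networks with bounded coefficients, Siegel and Xu (2024) show that the sharp exponent of the squared error is $1+3/d$. Vaintrob and Hänni (2026) compress infinite-width Bayesian networks to a width polynomial in the dimension and the inverse accuracy. For ensembles, Atanasov et al. (2023) argue perturbatively that averaging removes the leading $1/n$ term. The closest exact result we know is that of Dern et al. (2025): an infinite ensemble of ridgeless random feature regressors equals its infinite-width counterpart once the width exceeds the sample size. Our width depends on neither sample size, accuracy, nor dimension.

Our proof borrows several ideas. Its first step is a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). We write the sigmoid as a mixture of majority votes, a discrete analogue of the Gaussian scale mixture of Andrews and Mallows (1974). We then cap the number of voters and restore the missing part through the way ties are broken. This requires controlling a norm of $e^{\mathrm i\omega F}$, as in the Wiener–Lévy theory (Kahane, 1970). The main work is to do so uniformly in the dimension, for which we use an inequality of Bargmann (1961).

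Our contributions are the critical width for bounded inputs and the exponential rate for Gaussian inputs, each determined up to logarithmic factors. As in the original framework, we do not charge for computing the posterior average. Unlike the sampled networks of Jeon and Van Roy, our hypotheses have biases and unrestricted weights. Exact equality uses threshold units, which ReLU networks of twice the width approach as their weights grow.

## 2 A Framework for Prediction

### 2.1 Data

Let $\mathcal F_B$ consist of the functions
$$F(x)=B\,\mathbb E\big[s\,\mathrm{ReLU}(w^\top x)\big],$$
where $(s,w)$ has any distribution on $\{\pm1\}\times\mathbb S^{d-1}$. These are the bias-free two-layer networks, of any width, with unit input weights and output weights of total variation at most $B$. We assume $B\ge2$ throughout. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

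The function $F$ is drawn from a prior on $\mathcal F_B$. The inputs $X_t$ are iid and independent of $F$. Given $F$ and the inputs, the labels are independent, with $\mathbb P(Y_{t+1}=1\mid F,X_t)=\sigma(F(X_t))$ for the sigmoid $\sigma$. The history is $H_t=(X_0,Y_1,\dots,Y_t,X_t)$.

### 2.2 A Prediction Objective

We identify a distribution on $\{0,1\}$ with the probability it gives to $1$. Predictions $P_t$ based on $H_t$ have reducible error
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\mathbf d_{\rm KL}(\sigma(F(X_t))\,\|\,P_t)\big].$$
The Bayes predictor $\hat P_t=\mathbb E[\sigma(F(X_t))\mid H_t]$ attains the minimum, which we call $\mathcal L_T^*$. Since the data are conditionally iid, $\mathcal L^*_T$ is nonincreasing in $T$.

## 3 Error of Width-Constrained Predictors

### 3.1 The Predictor

A *network of width $n$* is a function $a_0+\sum_{i\le n}a_i\mathrm{ReLU}(w_i^\top x+b_i)$ with arbitrary real parameters. Let $\tilde F$ be a random network of width $n$, independent of the data given $F$. Its constrained predictor is
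$$\tilde P_t=\mathbb E[\sigma(\tilde F(X_t))\mid H_t].$$
Let $\tilde{\mathcal L}_{T,n}$ be the infimum of the reducible error over all such $\tilde F$.

### 3.2 The Price of the Constraint

A *mixture of width $n$* is a function $q(x)=\mathbb E[\sigma(G(x))]$, where $G$ is a random network of width $n$. For a given $B$ and input distribution, define
$$\mathcal E_n=\sup_{F\in\mathcal F_B}\ \inf_{q\text{ of width }n}\ \mathbb E\big[\mathbf d_{\rm KL}(\sigma(F(X))\,\|\,q(X))\big].$$

**Lemma 3.1 (worst-case price).** *For all $T,n\ge1$, the supremum of $\tilde{\mathcal L}_{T,n}-\mathcal L_T^*$ over priors on $\mathcal F_B$ equals $\mathcal E_n$.*

### 3.3 A Critical Width

A *step network of size $m$* is a function $g=a_0+\sum_{i\le m}a_i\mathbf 1_{A_i}$, where the $A_i$ are open or closed half-spaces. If $g$ never vanishes, we call $\operatorname{sgn}g$ a *rule of size $m$*.

**Theorem 3.2 (critical width).**

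*(a) For every $d$ and $F\in\mathcal F_B$, there is a random rule $r$ of size at most $CB^2\ln^2B$ such that*
$$\mathbb P(r(x)=1)=\sigma(F(x))\qquad\text{for all }\|x\|\le1 .$$
*Consequently, for every input distribution on the unit ball, $\mathcal E_n=0$ when $n\ge CB^2\ln^2B$.*

*(b) If $1\le n\le cB^2$, then $\mathcal E_n>0$ for some dimension and some input distribution on the unit ball.*

With the rule in (a) as its hypothesis, the predictor $\mathbb P(r(X_t)=1\mid H_t)$ *equals* the Bayes predictor at every time. For a ball of radius $R$, replace $B$ by $BR$.

### 3.4 Scaling Law

Following Jeon and Van Roy, a budget $\mathsf C$ allows $T(n)=\lfloor \mathsf C/(dn)\rfloor$ examples at width $n$. For $n_0\le n\le \mathsf C/d$, Lemma 3.1 and the monotonicity of $\mathcal L^*_T$ give
$$\tilde{\mathcal L}_{T(n_0),n_0}\ \le\ \mathcal L^*_{T(n_0)}+\mathcal E_{n_0}\ \le\ \tilde{\mathcal L}_{T(n),n}+\mathcal E_{n_0}.\tag{1}$$

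**Corollary 3.3 (compute-optimal width).** *For inputs in the unit ball, every prior on $\mathcal F_B$, and every budget, some compute-optimal width is at most $CB^2\ln^2B$.*

## 4 The Gaussian Example

### 4.1 Data Generating Process

Now let $X_t\sim\mathcal N(0,I_d)$. The Dirichlet process network of Jeon and Van Roy, with scale parameter $K$, is one prior on $\mathcal F_B$ with $B=\sqrt{K+1}$. Our results use only this norm bound, so they also cover networks whose weight is spread diffusely over the sphere.

### 4.2 Error Bounds

**Theorem 4.1 (exponential rate).** *Let the inputs be standard Gaussian and $n\ge2$.*

*(a) In every dimension,*
$$\mathcal E_n\le CB\exp\Big(-\frac{cn}{B^2\ln^2n}\Big).$$

*(b) There is an absolute constant $B_0$ such that, if $B\ge B_0$ and $d\ge C(n+B^2)$, then*
$$\mathcal E_n\ge c\exp\Big(-\frac{Cn}{B^2}\Big).$$

Although $F$ has no biases, the hypotheses need them to achieve this rate.

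**Proposition 4.2 (bias-free hypotheses).** *For $d=2$, there is an $F\in\mathcal F_5$ such that every mixture $q$ of width-$n$ networks with $a_0=b_1=\dots=b_n=0$ satisfies $\mathbb E[\mathbf d_{\rm KL}(\sigma(F(X))\|q(X))]\ge cn^{-8}$.*

### 4.3 Resulting Scaling Law

Theorem 4.1(a) and (1) yield the following.

**Corollary 4.3.** *Let $\mathsf C\ge2$ and $\ell=\ln(B\mathsf C)$. For Gaussian inputs and every prior on $\mathcal F_B$, some width at most $CB^2\ell\ln^2(B\ell)$ comes within $\mathsf C^{-2}$ of the least error attainable with budget $\mathsf C$.*

The additive term is negligible whenever $\mathcal L_1^*>0$, since $\mathcal L_T^*\ge\mathcal L_1^*/T$.

## 5 Conclusion

On bounded inputs, the width constraint on a posterior average stops binding at width $\tilde\Theta(B^2)$. On Gaussian inputs, its price decays almost exponentially. For these data generating processes, a theory in which optimal model size grows as a power of compute must therefore restrict something further, such as the biases, the weights, or the cost of averaging. We do not know whether the logarithms in our upper bounds are necessary, or what rates hold with bounded weights.

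## Appendix A: Proofs

**Proof of Lemma 3.1.** The infimum over $q$ may be restricted to a countable family of finite mixtures. To see this, mix $q$ with a small amount of the constant $1/2$, and then approximate by empirical mixtures with rational parameters. We can therefore choose a nearly optimal $q_F$ measurably in $F$.

Given $F$, draw $\tilde F$ from the law defining $q_F$. Then $\tilde P_t=\mathbb E[q_F(X_t)\mid H_t]$. At time $t$, the error of $\tilde P_t$ exceeds that of $\hat P_t$ by
$$\mathbb E[\mathbf d_{\rm KL}(\hat P_t\|\tilde P_t)]\le\mathbb E[\mathbf d_{\rm KL}(\sigma(F(X_t))\|q_F(X_t))],$$
where the inequality is joint convexity. This proves one direction. For the other, take a point-mass prior. Then $\mathcal L_T^*=0$ and every constrained predictor is a fixed mixture. ∎

### A.1 Mixtures of Rules

For $h:S\to\mathbb C$, let $\|h\|_{m,S}$ be the infimum of $\mathbb E|a|$ over representations
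$$h(x)=\mathbb E[a\,r(x)]\quad\text{for all }x\in S,$$
where $a$ is a complex random variable and $r$ is a random rule of size at most $m$. We omit $S$ when $S=\mathbb R^d$. A representation on $S$ extends $h$ to $\mathbb R^d$ at the same cost. All representations below are explicit and measurable in their parameters, so we may apply the triangle inequality to integrals.

A real function with $\|h\|_m<1$ is the mean of a random rule. Indeed, take real parts, absorb the sign of $a$ into $r$ and $|a|$ into the law, and give the remaining mass to a fair constant sign.

**Lemma A.1 (calculus of rules).**

1. *If $h$ is a function of several step networks built on the same $m$ half-spaces, and their joint range has at most $k$ points, then $\|h\|_m\le k\sup|h|$.*
2. *If $Q$ is an intersection of $m'$ half-spaces, then $\|\mathbf 1_Qh\|_{m+m'}\le\|h\|_m$.*
3. *Let $h_1,h_2$ be smooth functions of one affine form each, bounded by $1$. Suppose they have total variations $v_1,v_2$ on compact intervals containing the values of those forms on $S$. Then $\|h_1h_2\|_{2,S}\le(1+v_1)(1+v_2)$.*

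*Proof.* (1) A generic linear combination $g$ of the networks separates the points of the joint range. For small $\delta>0$,
$$\mathbf 1\{g=a\}=\tfrac12[\operatorname{sgn}(g-a+\delta)-\operatorname{sgn}(g-a-\delta)].$$

(2) Let $g_Q$ count the violated constraints of $Q$, and scale $g$ so that $|g|<1$. Then $\mathbf 1_Q\operatorname{sgn}g=\frac12[\operatorname{sgn}(g+g_Q)+\operatorname{sgn}(g-g_Q)]$.

(3) By the fundamental theorem of calculus, $h_i$ is a signed mixture, of mass at most $1+v_i$, of half-space indicators and the constant $1$. Apply (2). ∎

**Lemma A.2 (from rules to networks).** *Let $r$ be a random rule of size $m$. Put $p(x)=\mathbb P(r(x)=1)$ and $\eta=\mathbb E|\sigma(F(X))-p(X)|$. Then the infimum of $\mathbb E[\mathbf d_{\rm KL}(\sigma(F(X))\|q(X))]$ over mixtures of width $2m$ is at most $16\sqrt\eta$.*

*Proof.* A half-space indicator is a pointwise limit of differences of two ReLUs. Scaling up the output shows that $p$ is a pointwise limit of mixtures of width $2m$.

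For $0<\delta\le1$, let $q=(1-\delta)p+\delta/2$, so that $q(1-q)\ge\delta/4$. Bounding KL by $\chi^2$ gives an expected divergence of at most $8(\eta+\delta^2)/\delta$. By bounded convergence, mixtures of width $2m$ approach this divergence. Optimize over $\delta$. ∎

### A.2 Majority Votes

Fix $F\in\mathcal F_B$ with neuron law $(s,w)$. For all $x\in\mathbb R^d$, put
$$\phi(t)=\min(\mathrm{ReLU}(t),1),\qquad u(x)=\mathbb E[s\phi(w^\top x)],\qquad f=Bu,\qquad v=1-u^2.$$
On the unit ball, $f=F$.

A *vote* is the following random step network of size one. Draw $(s,w)$, a uniform $U\in[0,1]$, and a fair sign. Output $s$ if $w^\top x>U$, and the fair sign otherwise. Its mean is $u(x)$.

Let $S_j$ be a sum of $2j$ independent votes, and let $M_j(u)=\mathbb E\operatorname{sgn}S_j$, where $\operatorname{sgn}0=0$. With $b_j=\binom{2j}{j}4^{-j}$, we have $\mathbb P(S_j=0)=b_jv^j$.

**Lemma A.3 (majority expansion).** *For every $J\ge1$, there are a probability vector $(p_0,\dots,p_J)$ with $p_0\le1/2$ and a function $0\le\kappa(\omega)\le Be^{-(J-1)/B^2}e^{-\pi\omega}$ such that*
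$$\tanh(f/2)=\sum_{j=0}^Jp_jM_j(u)+v^J\int_0^\infty\kappa(\omega)\sin(\omega f)\,d\omega .$$

*Proof.* Adding one vote to $S_j$ changes its sign only after a tie. Adding a second leaves the expected sign unchanged, since the transitions $1\to0$ and $-1\to0$ are equally likely. This gives the first formula below, and the second follows by induction:
$$M_j(u)=u\sum_{i<j}b_iv^i,\qquad M_j'(u)=2jb_jv^{j-1}.$$

Let $k$ range over the positive odd integers, and put $\alpha_k=B^2/(B^2+\pi^2k^2)$. The product formula for $\cosh$ gives
$$\frac{d}{du}\tanh(Bu/2)=\frac B2\operatorname{sech}^2(B/2)\prod_k(1-\alpha_kv)^{-2}.$$
This is a power series in $v$ with nonnegative coefficients. Integrating gives $\tanh(Bu/2)=\sum_{j\ge1}\bar p_jM_j(u)$ with $\bar p_j\ge0$. Setting $u=1$ shows that $\sum_{j\ge1}\bar p_j=\tanh(B/2)\in[1/2,1]$. Give the remaining mass to $j=0$, and let $p$ be the law of $\min(j,J)$.

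By the formula for $M_j$, this cap removes exactly the terms $uv^i$ with $i\ge J$. We identify them from the partial fraction expansion
$$\tanh(f/2)=\sum_k\frac{4f}{f^2+\pi^2k^2}=\frac{4u}B\sum_k\frac{\alpha_k}{1-\alpha_kv}.$$
The removed terms sum to $v^J\sum_k\alpha_k^J\,4f/(f^2+\pi^2k^2)$. This is the stated remainder, with $\kappa(\omega)=4\sum_k\alpha_k^Je^{-\pi k\omega}$. Finally, setting $u=1$ gives $4\sum_k\alpha_k\le B$, and $\alpha_k\le\alpha_1\le e^{-1/B^2}$. ∎

**Lemma A.4 (tie-breaking).** *Suppose the functions $e_\omega$, $\omega\ge0$, satisfy $\|e_\omega\|_m\le We^\omega$ with $W\ge1$. Then there is a random rule $r$ of size at most $m+CB^2\ln(BW)$ such that, for every $x$,*
$$|\mathbb E\,r(x)-\tanh(f(x)/2)|\le\int_0^\infty e^{-\pi\omega}\,|e_\omega(x)-e^{\mathrm i\omega f(x)}|\,d\omega .$$

*Proof.* Choose $J\le CB^2\ln(BW)$ so that $8J^2BWe^{-(J-1)/B^2}\le1$. Some $1\le j_0\le J$ has $p_{j_0}\ge1/(2J)$. Since $b_j\ge1/(2\sqrt J)$ for $j\le J$, the number $\delta=p_{j_0}b_{j_0}b_{J-j_0}$ is at least $1/(8J^2)$. Hence
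$$h=\delta^{-1}\int_0^\infty\kappa(\omega)\operatorname{Im}e_\omega\,d\omega$$
has $\|h\|_m\le1/(\pi-1)<1$. Write $h=\mathbb E\operatorname{sgn}g$ for a random step network $g$ of size $m$ with $0<|g|<1$.

Draw independently $j\sim p$, a fair sign $\varepsilon$, the network $g$, and two sequences of votes with sums $S,S'$. Set
$$r=\begin{cases}\operatorname{sgn}(S_j+\varepsilon),&j\ne j_0,\\ \operatorname{sgn}(2JS_{j_0}+\varepsilon S'_{J-j_0}+g),&j=j_0.\end{cases}$$
This rule has size at most $2J+m$. In the second case, the first nonzero summand decides the sign. Therefore
$$\mathbb E\,r=\sum_jp_jM_j(u)+\delta v^Jh.$$
Compare with Lemma A.3, using $0\le v\le1$ and $\kappa(\omega)\le e^{-\pi\omega}$. ∎

### A.3 Dimension-Free Bounds on Exponentials

Let $\Sigma=\mathbb E[ww^\top]$, which has trace $1$. We use its eigenbasis, in decreasing order of eigenvalue, so the $i$th eigenvalue is at most $1/i$.

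Fix an integer $D\ge1$ and put $\rho=D^{-1/2}$. Partition $\mathbb R^d$ by half-open cubes of side $\rho$ in the first $\min(D,d)$ coordinates. The parts that meet the unit ball are called *cells*. Each is an intersection of at most $2D$ half-spaces. The cubes have diameter at most $1$, so comparison with the ball of radius $2$ in $\mathbb R^D$ shows that there are at most $(8\pi e)^{D/2}\le9^D$ cells.

For a cell $Q$, let $Q^\circ$ be its intersection with the unit ball, and fix $y=y_Q\in Q^\circ$. For $x\in Q^\circ$, the vector $h=x-y$ satisfies $\|h\|^2\le4$ and $h^\top\Sigma h\le\rho^2+4/D$. It therefore lies in
$$\mathcal K=\{h:\ h^\top(I+D\Sigma)h\le9\}.$$
Let $(s_i,w_i)$ be independent copies of $(s,w)$, and define
$$z_i(x)=s_i[\phi(w_i^\top x)-\phi(w_i^\top y)],\qquad\Delta(x)=\mathbb E\,z_i(x)=u(x)-u(y).$$

**Lemma A.5 (uniform product bound).** *For $j\ge0$ and $\tau\ge0$, the random variable*
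$$\Gamma_j(\tau)=\sup_{h\in\mathcal K}\prod_{i\le j}\big(1+\tau^2(w_i^\top h)^2\big)$$
*satisfies $\mathbb E\,\Gamma_j(\tau)\le\exp(D+18j\tau^2\rho^2)$.*

*Proof.* Assume $j\tau>0$. Put $A=(I+D\Sigma)^{-1/2}$ and $\gamma=2j\tau^2/D$. With independent fair signs $\varepsilon_i$, define the polynomial
$$P(\xi)=\prod_{i\le j}(1+\mathrm i\tau\varepsilon_iw_i^\top A\xi).$$
Then $\Gamma_j(\tau)$ is the supremum of $|P(\xi)|^2$ over real $\xi$ with $\|\xi\|\le3$.

Let $\zeta$ be a standard complex Gaussian vector, with $\mathbb E|\zeta_k|^2=1$. Its monomials are orthogonal, and $\mathbb E|\zeta^\alpha|^2=\alpha!$. Cauchy–Schwarz on the coefficients of $P$ gives Bargmann's inequality,
$$|P(\xi)|^2\le e^{\gamma\|\xi\|^2}\,\mathbb E_\zeta|P(\zeta/\sqrt\gamma)|^2.$$
Write $\Sigma'=A\Sigma A$. Averaging over $(\varepsilon_i,w_i)$ yields
$$\mathbb E\,\Gamma_j(\tau)\le e^{9\gamma}\,\mathbb E\big(1+\tau^2\zeta^*\Sigma'\zeta/\gamma\big)^j\le e^{9\gamma}\,\mathbb E\,e^{D\zeta^*\Sigma'\zeta/2}=\frac{e^{9\gamma}}{\det(I-D\Sigma'/2)}.$$
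The matrix $\Sigma'$ has trace at most $1$ and operator norm at most $1/D$. So the determinant is at least $e^{-D}$. ∎

The next lemma shows that arbitrarily high powers of $\Delta$ need only rules of size two.

**Lemma A.6 (powers on a cell).** *There is an absolute constant $C_1\ge1$ such that $\|\Delta^j\|_{2,Q^\circ}\le e^{2D}(C_1\rho)^j$ for all $j\ge0$.*

*Proof.* Let $j\ge1$. We have $\Delta^j=\mathbb E\prod_{i\le j}z_i$. Fix the sampled neurons, and write $z_i=\psi_i(t_i)$ with $t_i=w_i^\top(x-y)\in[-2,2]$. Each $\psi_i$ is $1$-Lipschitz, vanishes at $0$, and is piecewise linear with two kinks.

*Step 1: split by magnitude.* Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\chi_0(t)=\chi(t/\rho),\qquad\chi_l(t)=\chi\big(t/(2^l\rho)\big)-\chi\big(t/(2^{l-1}\rho)\big)\quad(l\ge1).$$
Then $\prod_iz_i=\sum_{\mathbf l}\Pi_{\mathbf l}$, where $\Pi_{\mathbf l}=\prod_i(\psi_i\chi_{l_i})(t_i)$. Write $|\mathbf l|=\sum_il_i$.

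At a point of $Q^\circ$ where $\Pi_{\mathbf l}\ne0$, we have $1+t_i^2/\rho^2\ge4^{l_i-1}$ for every $i$. This forces $4^{|\mathbf l|}\le4^j\Gamma_j(1/\rho)$. Hence
$$\sum_{\mathbf l:\ \Pi_{\mathbf l}\not\equiv0\text{ on }Q^\circ}2^{|\mathbf l|}\le4^j\Gamma_j(1/\rho)\sum_{\mathbf l}2^{-|\mathbf l|}=8^j\Gamma_j(1/\rho).\tag{2}$$

*Step 2: expand in Gaussian bumps.* Write $(\psi_i\chi_l)(t)=2^l\rho\,\varphi(t/(2^l\rho))$. The function $\varphi$ is supported in $[-2,2]$, and $\varphi-\varphi''$ is a signed measure of total variation at most $C$. We use the identities
$$\varphi=\tfrac12e^{-|\cdot|}*(\varphi-\varphi''),\qquad e^{-|t|}=\mathbb E\,e^{-V^2t^2/2},$$
where $1/V$ is the absolute value of a standard Gaussian. They show that $\Pi_{\mathbf l}$ is a signed mixture over shifts $a_i$, of mass at most $(C\rho)^j2^{|\mathbf l|}$, of the functions
$$\mathbb E_V\prod_ie^{-V_i^2L_i^2/2},\qquad L_i=t_i/(2^{l_i}\rho)-a_i,\tag{3}$$
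where the $V_i$ are independent copies of $V$.

*Step 3: merge all bumps but the narrowest.* Let $i^*$ maximize $V_i$. With independent standard Gaussians $g_i$,
$$\prod_{i\ne i^*}e^{-V_i^2L_i^2/2}=\mathbb E_g\cos\Big(\sum_{i\ne i^*}g_iV_iL_i\Big).$$
The argument of the cosine is affine in $x$. On $Q^\circ$ it stays in an interval of length $4\rho^{-1}\sum_{i\ne i^*}|g_i|V_i$. The remaining bump has total variation at most $2$. Although $\mathbb EV=\infty$, we have $\mathbb E\sqrt V<\infty$, and so
$$\mathbb E\sum_{i\ne i^*}V_i\le\sum_{i<k}\mathbb E\sqrt{V_iV_k}\le Cj^2.$$
By Lemma A.1(3), each function (3) has norm at most $Cj^2\sqrt D$.

Combining this with (2) and Lemma A.5 gives
$$\|\Delta^j\|_{2,Q^\circ}\le Cj^2\sqrt D\,(C\rho)^je^{D+18j},$$
which implies the claim. ∎

**Lemma A.7 (exponentials).** *There is an $m\le CB^2\ln B$ such that, for every $\omega\ge0$, some function $e_\omega$ equals $e^{\mathrm i\omega f}$ on the unit ball and satisfies $\|e_\omega\|_m\le\exp(C\ln^2B+\omega)$.*

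*Proof.* On a cell, $e^{\mathrm i\omega f}=e^{\mathrm i\omega f(y)}e^{\mathrm i\omega B\Delta}$. By Lemma A.1(2), joining representations from all cells adds $2D$ to the size and multiplies the cost by at most $9^D$.

*High frequencies.* Take $D=\lceil4C_1^2B^2\rceil$. Lemma A.6 and the exponential series give $\|e^{\mathrm i\omega B\Delta}\|_{2,Q^\circ}\le e^{2D+\omega/2}$. The total cost is at most $e^{5D+\omega/2}$. This is at most $e^\omega$ when $\omega\ge C_2B^2$, for an absolute constant $C_2\ge1$.

*Low frequencies.* For $\omega\le C_2B^2$, take
$$D=\lfloor\omega/10\rfloor+1,\qquad\lambda=\Lambda B^2,\qquad\tau=\omega B/\lambda.$$
Since $\omega\le10D$, a sufficiently large absolute constant $\Lambda\ge1$ ensures that
$$\lambda\tau^2\rho^2\le D/2000,\qquad C_1\tau\rho\le1.\tag{4}$$

Round each $z_i$ to the grid $\{0,\pm\rho,\pm2\rho,\pm4\rho,\dots\}$ using its own uniform $U_i\in[0,1]$. Between adjacent grid points $a<a'$, round up exactly when $z_i>a+U_i(a'-a)$. The result $\hat z_i$ is unbiased and satisfies $\hat z_i^2\le\rho^2+4z_i^2$. Since $|z_i|\le1$, only $k\le C\ln B$ grid points are used. Since $z_i$ is monotone in $w_i^\top x$, the function $\hat z_i$ is a step network of size at most $k$.

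Let $N\sim\mathrm{Poisson}(\lambda)$ be independent, and set
$$Z=\prod_{i\le N}(1+\mathrm i\tau\hat z_i),\qquad M=e^{9N\tau^2\rho^2}\,\Gamma_N(3\tau).$$
For every $x$,
$$\mathbb EZ=\mathbb E(1+\mathrm i\tau\Delta)^N=e^{\mathrm i\omega B\Delta}.$$
If $x-y=h+a$, then
$$\hat z_i^2\le\rho^2+8(w_i^\top a)^2+8(w_i^\top h)^2.\tag{5}$$
Consequently,
$$|Z(x)|\le|Z(x)|^2\le M\quad\text{if }h\in\mathcal K\text{ and }\sum_{i\le N}(w_i^\top a)^2\le N\rho^2.\tag{6}$$
By Lemma A.5 and (4), for $N\le10\lambda$,
$$\mathbb E[M\mid N]\le\exp(D+171N\tau^2\rho^2)\le e^{2D}.$$

Define
$$\bar e_\omega=\sum_Q\mathbf 1_Q\,e^{\mathrm i\omega f(y_Q)}\,\mathbb E\big[Z\,\mathbf 1\{|Z|\le M,\ N\le10\lambda\}\big].\tag{7}$$
For a fixed sample, the integrand depends on $x$ only through the number of $\hat z_i$ at each grid point. These counts are step networks on $Nk$ common half-spaces, and they take at most $(N+1)^k$ joint values. By Lemma A.1, with $m=\lceil10\lambda\rceil k+2D\le CB^2\ln B$,
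$$\|\bar e_\omega\|_m\le9^D(10\lambda+1)^ke^{2D}\le\exp(C\ln^2B+\omega).\tag{8}$$

On $Q^\circ$, (6) holds with $a=0$. The only part of $\mathbb EZ$ missing from (7) there is $\mathbb E[(1+\mathrm i\tau\Delta)^N;N>10\lambda]$. By Lemma A.6, the binomial theorem, and (4), its norm on $Q^\circ$ is at most
$$e^{2D}\,\mathbb E[2^N;N>10\lambda]\le e^{2D}2^{-10\lambda}\,\mathbb E\,4^N=e^{2D}2^{-10\lambda}e^{3\lambda}\le e^{2D}.$$
Adding these parts to $\bar e_\omega$ costs at most $e^{5D}\le e^{\omega+5}$ and gives $e_\omega$. ∎

**Proof of Theorem 3.2(a).** Apply Lemma A.4 to the functions of Lemma A.7, with $W=\exp(C\ln^2B)$. The resulting rule has size at most $CB^2\ln^2B$. On the unit ball, its mean is exactly $\tanh(F/2)=2\sigma(F)-1$. Lemma A.2 with $\eta=0$ gives $\mathcal E_n=0$. ∎

### A.4 Gaussian Inputs

**Proof of Theorem 4.1(a).** Let $R\ge8$. Apply the constructions above to the input $\xi=X/R$, with $BR$ in place of $B$. Then
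$$\mathbb E|F(X)-f(\xi)|\le B\,\mathbb E(w^\top X-R)_+\le Be^{-R^2/2}.$$
Set $e_\omega=\bar e_\omega$ for $\omega\le R^2/100$, and $e_\omega=0$ otherwise. We claim that
$$\mathbb E|e_\omega(\xi)-e^{\mathrm i\omega f(\xi)}|\le Ce^{\omega-R^2/100}.\tag{9}$$
This is immediate for $\omega>R^2/100$. For smaller $\omega$, we have $D\le R^2/16$.

Let $\Xi$ be positive semidefinite with trace $1$. Call $\xi$ *good for $\Xi$* if it lies in a cell $Q$ and $\xi-y_Q=h+a$ with $h\in\mathcal K$ and $a^\top\Xi a\le\rho^2$. We first show that this fails with probability at most $2e^{-R^2/32}$.

Split $\xi=\xi'+\xi''$ into the first $D$ coordinates and the rest. Gaussian concentration gives $\|\xi'\|\le1/2$ except with probability $e^{-R^2/32}$. By Markov's inequality, $\xi''$ lies in $\{a:a^\top\Xi a\le2/R^2\}$ with probability at least $1/2$.

By Gaussian isoperimetry (Borell, 1975), the $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$. Hence, except with probability $e^{-R^2/8}$, we can write $\xi''=a+b$ with $a^\top\Xi a\le2/R^2\le\rho^2$ and $\|b\|\le1/2$, both vectors supported on the remaining coordinates. The point $\xi'+b$ then lies in the unit ball and in the same cube as $\xi$. So $\xi$ is good.

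We apply this to two matrices.

* Take $\Xi=N^{-1}\sum_{i\le N}w_iw_i^\top$, which is independent of $\xi$. By (6), the event discarded in (7) has probability at most $2e^{-R^2/32}+\mathbb P(N>10\lambda)\le3e^{-R^2/32}$, jointly over $\xi$ and the sample. (Nothing is discarded when $N=0$.)
* Take $\Xi=\Sigma$. If $\xi$ is good for $\Sigma$, then (5) gives $\mathbb E[\hat z_i^2\mid\xi]\le81\rho^2$. Hence $\mathbb E[|Z|^2\mid\xi]\le e^{81\lambda\tau^2\rho^2}\le e^{2D}$.

On points good for $\Sigma$, use Cauchy–Schwarz. On the others, use $|\bar e_\omega|\le e^{2D}$. The left side of (9) is then at most
$$\sqrt3\,e^{D-R^2/64}+2(1+e^{2D})e^{-R^2/32},$$
which proves (9).

By (8), (9), and Lemma A.4, some random rule of size at most $CB^2R^2\ln^2(BR)$ has $\eta\le CBe^{-R^2/100}$. Choose $R^2=cn/(B^2\ln^2n)$ and apply Lemma A.2. If this choice gives $R<8$, the theorem follows from $\mathcal E_n\le\ln2$. ∎

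### A.5 Lower Bounds

**Lemma A.8 (a radial example).** *There are absolute constants $B_0,C_3$ with the following property. Let $B\ge B_0$, $k=2n+\lceil C_3B^2\rceil$, and $d\ge2k$. For Gaussian inputs, some $F\in\mathcal F_B$ satisfies*
$$\mathbb E|\sigma(F(X))-q(X)|\ge ce^{-Cn/B^2}$$
*for every mixture $q$ of width $n$.*

*Proof.* Let $x,x'\in\mathbb R^k$ be two disjoint blocks of coordinates. Put
$$F=\beta(\|x\|-\|x'\|),\qquad\beta=B/(6\sqrt k).$$
For $w$ uniform on $\mathbb S^{k-1}$, the function $\mathbb E\,\mathrm{ReLU}(w^\top x)$ is a multiple of $\|x\|$ with coefficient at least $(2\pi k)^{-1/2}$. Hence $F\in\mathcal F_B$.

The density $\gamma_k(r)\propto r^{k-1}e^{-r^2/2}$ of $\|x\|$ is at least $c$ on $[\sqrt k-1,\sqrt k]$. Condition on all coordinates outside $x$, with $r_0=\|x'\|$ in this interval. This event has probability at least $c$. Put
$$a=\frac{\pi}{\beta r_0}\in\Big[\frac{6\pi}B,\frac{12\pi}B\Big],\qquad t=16a.$$
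Taking $B_0$ large makes $a$ small. We test both predictors against $e^{-\mathrm it\|x\|^2/2}$.

A network of width $n$ depends on $x$ through at most $n$ directions. Integrating out the other directions gives
$$\big|\mathbb E_x[q\,e^{-\mathrm it\|x\|^2/2}]\big|\le(1+t^2)^{-(k-n)/4}\le(1+256a^2)^{-k/8}\le e^{-20ka^2}.$$

For the true predictor, the corresponding integral is
$$\int_0^\infty\sigma(\beta(r-r_0))\,\gamma_k(r)\,e^{-\mathrm itr^2/2}\,dr .$$
Rotate the contour to the ray $\arg r=-\theta$, where $\tan\theta=2a$. The integrand has Gaussian decay throughout this sector. Its poles are $r_0(1+\mathrm ima)$ for odd $m$, and only $m=-1$ is crossed. The sigmoid factor has residue $1/\beta$ there, so this pole contributes a term of modulus
$$\frac{2\pi}\beta\,\gamma_k(r_0)\,(1+a^2)^{(k-1)/2}\,e^{r_0^2a^2/2-r_0^2at}\ \ge\ ce^{-16ka^2}.$$
On the new ray, $\beta(r-r_0)$ stays at distance at least $\pi\cos\theta\ge1$ from the poles of $\sigma$. The sigmoid factor is therefore bounded, and the ray contributes at most
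$$C(\cos2\theta+t\sin2\theta)^{-k/2}=C\Big(\frac{1+60a^2}{1+4a^2}\Big)^{-k/2}\le Ce^{-20ka^2}.$$

Taking $C_3$ large makes $ka^2$ large, so the pole dominates both other terms. Thus $\mathbb E_x|\sigma(F)-q|\ge ce^{-16ka^2}\ge ce^{-Cn/B^2}$. Average over the conditioned coordinates. ∎

**Proof of Theorem 4.1(b).** Apply Lemma A.8 and Pinsker's inequality. ∎

**Proof of Theorem 3.2(b).** Use Lemma A.8 with norm $B_0$ and $d=2k\le Cn$. Every mixture of width $n$ has $L^1$ error at least $e^{-Cn}$. For a large absolute constant $C'$, the event $\|X\|>C'\sqrt n$ has probability less than half this bound. The error therefore remains bounded away from zero after conditioning on $\|X\|\le C'\sqrt n$.

Rescaling the inputs to the unit ball turns the target into a function of norm at most $B_0C'\sqrt n$. This is at most $B$ when $n\le cB^2$. Pinsker's inequality gives $\mathcal E_n>0$. ∎

**Proof of Proposition 4.2.** The function $\psi(g)=g\sigma'(g)$ vanishes at infinity and has a unique global maximum, which is nondegenerate. The maximizer solves $g\tanh(g/2)=1$ and is less than $5/\pi$.

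Let $\nu$ be a smooth probability density supported close enough to $1$. Then
$$\Psi(g)=\int\psi(rg)\nu(r)\,dr=-\int\sigma(rg)\,(r\nu(r))'\,dr$$
is close to $\psi$ in $C^2$, so it has the same properties, with a maximizer $g_0\in(0,5/\pi)$. In particular,
$$\Psi(g_0)-\Psi(g)\ge c\min\{1,(g-g_0)^2\}\quad\text{for all }g.$$
Take $F(x)=g_0\|x\|$, which belongs to $\mathcal F_{\pi g_0}\subseteq\mathcal F_5$.

In polar coordinates, a bias-free network has the form $r\,G(\theta)$. Apply the last inequality to $g=G(\theta)$, average over the mixture and over $\theta$, and use the second formula for $\Psi$. The Gaussian density is bounded below on the relevant annulus, so
$$\mathbb E_G\int_0^{2\pi}\min\{1,(G(\theta)-g_0)^2\}\,d\theta\le C\,\mathbb E|\sigma(F(X))-q(X)|.\tag{10}$$

The function $G$ has at most $2n$ kinks. With $h=\pi/(4n)$, the arc $[\theta-h,\theta+h]$ avoids them for a set of $\theta$ of measure at least $\pi$. On such an arc, $G$ is a linear combination of $\cos$ and $\sin$. Hence $e=G-g_0$ satisfies
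$$e(\theta+h)+e(\theta-h)-2\cos(h)\,e(\theta)=-2g_0(1-\cos h).$$
One of these three errors has modulus at least $cn^{-2}$. The left side of (10) is therefore at least $cn^{-4}$, and Pinsker's inequality completes the proof. ∎
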